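# Making Inconsistent Clustering Consistent

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Kalai showed that a repository of labeled problems lets a clustering algorithm satisfy a version of Kleinberg's three axioms. Their algorithm, single linkage, can be far from accurate. We prove that on large datasets the axioms cost nothing. A single meta-clustering algorithm satisfies Meta-Scale-Invariance, Richness and Consistency, and approaches the Bayes-optimal Rand loss on every exchangeable meta-distribution. This follows from a worst-case theorem with a polynomial rate: for any Lipschitz similarity function, even one that rewards grouping distant points, some exactly consistent algorithm finds a nearly optimal clustering. We also show that Kleinberg's impossibility theorem is not robust. Every scale-invariant method that converges on samples from a metric space, including k-means, agrees on almost all pairs with one that is exactly scale-invariant, exactly consistent, and rich outside $O(\log n)$ points. Our algorithms use the order of the points, and we prove that Bayes optimality is otherwise impossible, even for data without ties.

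## 1. Introduction

A clustering algorithm is *consistent* (Kleinberg, 2003) if its output stays the same when distances inside its clusters shrink and distances between them grow. Centroid methods such as k-means violate this requirement, and no algorithm combines it with scale invariance and richness. It also seems to conflict with accuracy. Suppose that half of our problems have one true cluster, with all distances equal to 2. In the other half, fair coins divide the points into two true clusters, with distance 1 inside and 2 across. A consistent algorithm that is right on the first kind of problem must return one cluster on the second.

Now let the algorithm waste its first three points. If their three distances all exceed 3/2, it makes them singletons and puts all other points in one cluster. Otherwise it makes them a cluster of their own and runs single linkage with threshold 3/2 on the rest. This algorithm is consistent, because the way the three points were placed protects the outcome of the test. On both kinds of problem it errs on only an $O(1/n)$ fraction of the pairs. We show that a consistent algorithm can learn essentially everything it needs in this way.

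Our starting point is the framework of Garg & Kalai (2017), in which clustering problems come from a meta-distribution and are judged against ground truth. They give learning guarantees for restricted families of algorithms. Separately, they show that the axioms become compatible when the repository is rescaled along with the data. Their framework makes it possible to ask how much loss the axioms force.

Other responses to Kleinberg's theorem fix the number of clusters (Zadeh & Ben-David, 2009), axiomatize quality measures (Ackerman & Ben-David, 2008), weaken consistency (Cohen-Addad *et al.*, 2018; Jiang & Verma, 2019; Strazzeri & Sánchez-García, 2022), assume wide gaps (Kłopotek, 2023), or output hierarchies (Carlsson & Mémoli, 2010; Kuroda *et al.*, 2026). We keep flat clusterings and require the original consistency axiom on every input. Kleinberg himself showed that the ranges of scale-invariant consistent algorithms are exactly the antichains of partitions. That result says which outputs can occur, but not whether they can occur on the right inputs.

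We make four contributions. First, we turn any Lipschitz similarity function into a consistent algorithm that is optimal for it up to a polynomially small error, on every dataset (Theorem 1). It follows that every method that is stable under subsampling and small perturbations has a consistent imitation. Next, we obtain a meta-clustering algorithm that satisfies the axioms of Garg and Kalai and asymptotically competes with *all* clustering algorithms (Theorem 2). We then show that for metric data the original Scale-Invariance can be kept as well, with no repository (Theorem 3). Finally, we identify the assumption that gives consistency its force. Deterministic algorithms that ignore the order of the points suffer a constant excess loss (Theorem 4).

Several ingredients are familiar. Extending a solution from a sample, and restricting to $O(1/\epsilon)$ clusters, come from approximation schemes for dense problems (Goldreich *et al.*, 1998; Bansal *et al.*, 2004). We also use perturbed best responses (Hofbauer & Sandholm, 2002) and estimation from a few bits per example (Ben-David & Dichterman, 1998). Our composition of steps resembles sequential dictatorship in mechanism design (Satterthwaite & Sonnenschein, 1981). The new point is that a consistent algorithm can both estimate and act on quantities that are not monotone in the distances.

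## 2. Clustering Preliminaries

A dataset is an ordered set $V$ of $n\ge2$ points with a symmetric distance function $d$ that is positive on distinct points. The triangle inequality is not assumed. A clustering $C$ is any partition of $V$. We write $C(v,w)=1$ if $v$ and $w$ are together, and $C(v,w)=0$ if they are apart. Let $\|\cdot\|$ be the average absolute value of the off-diagonal entries of a matrix. The *Rand loss* is $\ell(Y,C)=\|Y-C\|$.

A clustering algorithm is a measurable map $A$ from distance functions to clusterings. Call $d'$ a *$C$-transformation* of $d$ if $d'\le d$ on pairs together in $C$ and $d'\ge d$ on pairs apart in $C$. Kleinberg's axioms are as follows.

**Scale-Invariance.** $A(\alpha d)=A(d)$ for all $\alpha>0$.

**Richness.** Every clustering equals $A(d)$ for some $d$.

**Consistency.** $A(d')=A(d)$ for every $A(d)$-transformation $d'$ of $d$.

A meta-clustering algorithm maps training problems $(d_1,Y_1),\dots,(d_t,Y_t)$ to a clustering algorithm $A$. Garg and Kalai replace the first axiom by the following one.

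**Meta-Scale-Invariance.** If multiplying all training distances by $\alpha$ changes the output from $A$ to $A'$, then $A'(\alpha d)=A(d)$ for all $d$.

Our algorithms are deterministic, and satisfy their axioms for every order of the points. Their accuracy guarantees assume a uniformly random order. This is automatic for exchangeable data, and otherwise takes one initial shuffle.

## 3. Consistent clustering from any similarity function

Garg and Kalai train a network to predict whether two points belong together, given some context from their dataset. We consider predictors whose context is a sample of other points.

**Definition 1** (Similarity function). *A similarity function of order $s\ge2$ and constant $L\ge1$ consists of a nondecreasing map $\phi:(0,\infty)\to[0,1]$ and a map $h:[0,1]^{\binom s2}\to[0,1]$ that is $L$-Lipschitz in each coordinate. Given $d$, put $x(v,w)=\phi(d(v,w))$ and $x(v,v)=0$. Applying $h$ to $s$ points means applying it to their pairwise $x$-values. The similarity matrix is*
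$$H(v,w)=\mathrm E\,h(v,w,z_3,\dots,z_s),$$
*where the $z_i$ are independent and uniform in $V$.*

The map $h$ need not be monotone.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For every similarity function and every $\epsilon\in(0,1/2]$, there is a consistent algorithm $A$ such that, for every $d$ on $n\ge(sL/\epsilon)^{c_0}$ points in random order,*
$$\mathrm E\,\|A(d)-H\|\le\min_C\|C-H\|+\epsilon .$$
*Moreover, for every compact interval $I\subset(0,\infty)$ there is a consistent and rich algorithm $A^I$ that agrees with $A$ whenever all distances lie in $I$.*

The proof occupies Sections 3.1–3.3.

### 3.1. Building algorithms in steps

A *sequential algorithm* maintains a partition of an initial segment of the points. A *step* takes the next batch of points, which we call *fresh*, and chooses an extension $O$ of the partition to that batch. Relations among earlier points never change. The batch size and the choice rule may depend on $n$ and on earlier choices. The rule reads only distances among the points covered by $O$.

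A step is *consistent* if its choice $O$ is unchanged by $O$-transformations. It is *monotone* if it meets two conditions:

- It picks the highest-scoring extension from a menu, breaking ties in a fixed order.
- For all $O,O'$ on the menu, an $O$-transformation cannot decrease $\mathrm{score}(O)-\mathrm{score}(O')$.

Monotone steps are clearly consistent.

**Lemma 1.** *A sequential algorithm whose steps are consistent is consistent.*

*Proof.* Let $d'$ be an $A(d)$-transformation of $d$. Each choice $O$ made on $d$ is a restriction of $A(d)$, so $d'$ restricts to an $O$-transformation. By induction, the two runs perform the same steps and make the same choices. □

**Lemma 2.** *Suppose that $A$ has monotone steps whose batch sizes depend only on $n$. For every $I=[a,b]\subset(0,\infty)$, some consistent and rich $A^I$ agrees with $A$ whenever all distances lie in $I$.*

*Proof.* The *penalty* of an extension is the number of pairs that are together at distance above $b$, plus the number that are apart at distance below $a$. The algorithm $A^I$ uses the same batches as $A$. At each step it finds, among all extensions, those of least penalty. If some of them are on $A$'s menu, it takes the one that $A$ ranks highest. Otherwise it takes the first in a fixed order, and treats all later menus as empty.

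An $O$-transformation cannot increase $\mathrm{penalty}(O)-\mathrm{penalty}(O')$, since pairs on which $O$ and $O'$ agree cancel and all other pairs move in favor of $O$. So if $O$ was chosen, the set of minimizers retains $O$ and gains no member. By monotonicity, $O$ is chosen again. Lemma 1 now gives consistency.

If all distances lie in $I$, all penalties vanish and $A^I$ follows $A$. Given a clustering $C$, put $d=a/2$ inside its clusters and $d=2b$ across. At each step the only extension with penalty zero is the restriction of $C$, so $A^I(d)=C$. □

### 3.2. Learning from committed decisions

A sequential algorithm may remember only its own choices. The next lemma shows that these are enough to solve general optimization problems.

**Lemma 3.** *Let $Z$ and $Z'$ be nonempty subsets of two different current clusters, and suppose that fresh points are i.i.d. Let $f_\theta$, for $\theta\in\{0,1\}^b$, be functions of a fresh $k$-tuple, all of the same one of two types:*

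*(i) they depend on the $x$-values inside the tuple and between the tuple and $Z$;*

*(ii) they depend on the $x$-values between the tuple and $Z\cup Z'$.*

*Suppose that each $f_\theta$ is bounded by $M\ge1$ in absolute value and is $M$-Lipschitz in each coordinate. Let $\bar f_\theta$ be its mean over the tuple. Then monotone steps with fixed batch sizes, using $\mathrm{poly}(b,k,|Z|,|Z'|,M,1/\gamma)$ fresh points, determine an index $\hat\theta$ with*
$$\mathrm E\,\bar f_{\hat\theta}\ge\max_\theta\bar f_\theta-\gamma .$$

*Proof.* We first estimate the mean of a single function $\Phi$ of a fresh batch $T$, of the same type and with the same bounds. Let $O_1$ add all of $T$ to the cluster of $Z$. For type (i), let $O_0$ make the points of $T$ singletons. For type (ii), let $O_0$ add all of $T$ to the cluster of $Z'$.

Each of the $q$ pairs $e$ read by $\Phi$ is together in exactly one of these two extensions. Put $\sigma_e=1$ if it is together in $O_0$, and $\sigma_e=-1$ otherwise. Let $W=M\sum_e\sigma_ex_e$, and let $\Psi$ be either $W$ or $W+\Phi$. By the Lipschitz bound, $\Psi$ is nondecreasing in each $\sigma_ex_e$. Hence $O_1$-transformations can only raise $\Psi$, and $O_0$-transformations can only lower it. Giving $O_1$ the score $\Psi$ and $O_0$ a constant score $\tau$ therefore defines a monotone step.

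We have $|\Psi|\le M'=M(q+1)$. Run the step on $r$ fresh batches, with thresholds $\tau_i=-M'+2M'i/r$. If $\beta$ is the fraction of outcomes equal to $O_1$, then $2M'\beta-M'$ estimates $\mathrm E\Psi$ with bias at most $2M'/r$ and standard deviation at most $M'/\sqrt r$. Subtracting the estimate for $W$ from the estimate for $W+\Phi$ gives $\mathrm E\Phi$ with mean absolute error $O(M'/\sqrt r)$.

We now choose $\hat\theta$ bit by bit. For a prefix $\omega$, let $m_\omega$ be the maximum of $\bar f_\theta$ over $\theta$ extending $\omega$. Let $\Phi_\omega$ be the corresponding maximum of empirical means over $r'$ disjoint fresh tuples. It satisfies the same bounds as the $f_\theta$, and Hoeffding's maximal inequality gives
$$0\le\mathrm E\Phi_\omega-m_\omega\le M\sqrt{2b/r'} .$$
Thus polynomially many points estimate $m_\omega$ with mean absolute error at most $\gamma/(2b)$. Starting from the empty prefix, estimate both children and move to the one with the larger estimate. Each move lowers $m_\omega$ by at most the sum of the two errors, so the expected total loss is at most $\gamma$. □

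### 3.3. The algorithm

Let $g=h+h'-1$, where $h'$ is $h$ with its first two points exchanged. Then $|g|\le1$, and $g$ is $2L$-Lipschitz in each coordinate. Let $G(v,w)=\mathrm E\,g(v,w,z_3,\dots,z_s)$, which is symmetric, and write $(Gf)(v)=\mathrm E_wG(v,w)f(w)$. Since $C$ is symmetric and binary,
$$\|C-H\|=\|H\|-\operatorname*{avg}_{v\ne w}G(v,w)C(v,w).\tag{1}$$
Put $\mathrm{OPT}=\max_C\mathrm E_{v,w}G(v,w)C(v,w)$, with $v,w$ independent and uniform. Including the diagonal in this way changes the average by at most $2/n$.

Let $K=\lceil10/\epsilon\rceil$. A *soft labeling* $p$ assigns to each point a probability vector on $\{1,\dots,K\}$. Its value is $Q(p)=\mathrm E_{v,w}G(v,w)\langle p(v),p(w)\rangle$. For $f:V\to\mathbb R^K$, write $|f|_1=\mathrm E_v\sum_c|f_c(v)|$. Then
$$|Q(p)-Q(p')|\le2|p-p'|_1,\qquad |Gf|_1\le|f|_1.\tag{2}$$

For scores $S\in\mathbb R^K$ and $r\in[0,1]$, let $\kappa(S,r)$ be the least $c$ maximizing $S_c+cr/K^2$. The values of $r$ that give label $c$ form an interval, whose length we denote by $\pi_c(S)$. Adding a constant to all scores does not change $\pi$.

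Suppose that changing every score by at most $\gamma$ changes the winner from $c$ to $c'$. Then $|S_c-S_{c'}+(c-c')r/K^2|\le2\gamma$, which confines $r$ to an interval of length $4\gamma K^2$. Summing over pairs of labels shows that score functions $S,S':V\to\mathbb R^K$ satisfy
$$|\pi(S)-\pi(S')|_1\le\Lambda|S-S'|_1,\qquad\Lambda=4K^4.\tag{3}$$

**Lemma 4.** *There is a soft labeling $p^*$ with $p^*=\pi(2Gp^*)$ and $Q(p^*)\ge\mathrm{OPT}-2/K$.*

*Proof.* Giving each cluster of an optimal partition an independent uniform label shows that $\max_pQ(p)\ge\mathrm{OPT}-1/K$. Let $\lambda$ range over measurable maps from $V\times[0,1]$ to probability vectors, and put $p(v)=\int_0^1\lambda(v,r)\,dr$. The functional
$$Q(p)+\mathrm E_v\int_0^1\sum_c\lambda_c(v,r)\,\frac{cr}{K^2}\,dr$$
is weak-\* continuous on a weak-\* compact convex set, so it has a maximizer $\lambda^*$. The second term lies in $[0,1/K]$, so the associated labeling $p^*$ has the required value.

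By first-order optimality, $\lambda^*$ maximizes the linear functional with coefficients $2Gp^*_c(v)+cr/K^2$. For each $v$, ties occur at only finitely many $r$. Hence $\lambda^*(v,r)$ is concentrated on $\kappa(2Gp^*(v),r)$ for almost every $r$. □

*Proof of Theorem 1.* Set
$$B=3K^3\Lambda^2,\qquad\delta=\frac1{14B\Lambda K^2},\qquad m=\lceil(4Ls^2/\delta)^2\rceil .$$
The algorithm spends a fixed number $N=\mathrm{poly}(sL/\epsilon)$ of points on landmarks and on two learning stages. (If $n<2N$, it outputs singletons in one step.) We analyze it as if these $N$ points were i.i.d. uniform in $V$, and correct for this at the end.

**Landmarks.** The first step creates $K+1$ clusters $Z_0,\dots,Z_K$, each made of $m$ tuples of $s-1$ points. The symbols $Z_c$ always denote these initial points, even after their clusters grow. For a group $Z$ with tuples $Z^1,\dots,Z^m$, define
$$S_{Z,\theta}(v)=\frac2m\sum_{i=1}^m a_i\,g\big(x(v,Z^i),b_i\big).$$
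Here $\theta=(a_i,b_i)_{i\le m}$, and the vector $b_i$ stands in for the $x$-values inside $Z^i$. All entries of $\theta$ lie in $\{0,1/m,\dots,1\}$. Thus $\theta$ has polynomially many bits, $|S_{Z,\theta}|\le2$, and the score reads only pairs between $v$ and $Z$.

Let $f:V\to[0,1]$ be independent of $Z$. Take $a_i$ to be the value of $f$ at the first point of $Z^i$, and $b_i$ to be the true $x$-values. The score is then an unbiased estimate of $2Gf(v)$ with variance at most $4/m$. Rounding to the grid changes it by at most $3Ls^2/m$. Hence
$$\mathrm E_Z\min_\theta\mathrm E_v|S_{Z,\theta}(v)-2Gf(v)|\le\delta.\tag{4}$$

**Stage 1: finding a good labeling.** For $\Theta=(\theta_1,\dots,\theta_K)$, let $S^\Theta_c=S_{Z_0,\theta_c}$ and $p^\Theta=\pi(S^\Theta)$. Define
$$J(\Theta)=Q(p^\Theta)-B\,\mathrm{res}(\Theta),\qquad \mathrm{res}(\Theta)=\mathrm E_v\sum_c\big(S_c^\Theta(v)-2Gp^\Theta_c(v)\big)^2 .$$
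Take $2s-1$ fresh points $v,w,z,w',z'$, where $z$ and $z'$ are $(s-2)$-tuples. Dropping superscripts, $J(\Theta)$ is the mean of
$$g(v,w,z)\langle p(v),p(w)\rangle-B\sum_c\big(S_c(v)-2g(v,w,z)p_c(w)\big)\big(S_c(v)-2g(v,w',z')p_c(w')\big).$$
This is a function of type (i) with respect to $Z_0$, and its magnitude and Lipschitz constant are polynomial. Use Lemma 3 with $\gamma=1/K$ to select $\hat\Theta$. Write $\hat S$ and $\hat p$ for its scores and labeling.

By (4), there is a $\Theta^*$, depending on $Z_0$, for which $\Delta=|S^{\Theta^*}-2Gp^*|_1$ has mean at most $K\delta$. By Lemma 4, (2) and (3),
$$|p^{\Theta^*}-p^*|_1\le\Lambda\Delta,\qquad|S^{\Theta^*}-2Gp^{\Theta^*}|_1\le(1+2\Lambda)\Delta .$$
Each residual has absolute value at most 4, so
$$J(\Theta^*)\ge Q(p^*)-2\Lambda\Delta-4B(1+2\Lambda)\Delta\ge Q(p^*)-14B\Lambda\Delta .$$
It follows that $\mathrm EJ(\hat\Theta)\ge\mathrm{OPT}-4/K$. Since $Q\le1$ and $\mathrm{OPT}\ge-1$, this also gives $\mathrm E\,\mathrm{res}(\hat\Theta)\le3/B$. Using Cauchy–Schwarz for the second bound, we obtain
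$$\mathrm EQ(\hat p)\ge\mathrm{OPT}-\frac4K,\qquad\mathrm E|\hat S-2G\hat p|_1\le\sqrt{\frac{3K}B}=\frac1{K\Lambda}.\tag{5}$$

**Stage 2: moving each score to its own cluster.** For each $c\ge1$, apply Lemma 3 with $\gamma=\delta$ to the type (ii) functions $-|S_{Z_c,\theta}(v)-\hat S_c(v)|$. Let $S'_c$ be the selected score. Stage 1 never read $Z_c$, so (4) applies with $f=\hat p_c$. Together with (5), this gives
$$\mathrm E|S'-\hat S|_1\le\frac1{K\Lambda}+2K\delta.\tag{6}$$

**Stage 3: placing the remaining points.** The score $S'_c(v)$ is $(4L/m)$-Lipschitz in each $x(v,z)$ with $z\in Z_c$. Therefore
$$\tilde S_c(v)=S'_c(v)-\frac{4L}m\sum_{z\in Z_c}x(v,z)$$
is nonincreasing in every distance from $v$ to $Z_c$, and it reads no other distance. The $i$-th remaining point $v$ joins the cluster of $Z_c$, where $c=\kappa(\tilde S(v),i/(n-N))$. This step is monotone. So $A$ is consistent by Lemma 1, and Lemma 2 supplies $A^I$.

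The subtracted term barely affects the choice. It is an average of $m$ i.i.d. variables in $[0,4Ls]$, so its standard deviation is at most $\delta$. Its mean depends on $v$ but not on $c$, and so does not affect $\pi$. By (2), (3), (5) and (6), the labeling $\tilde p=\pi(\tilde S)$ satisfies
$$\mathrm EQ(\tilde p)\ge\mathrm{OPT}-\frac4K-2\Lambda\Big(\frac1{K\Lambda}+3K\delta\Big)\ge\mathrm{OPT}-\frac8K .$$

**Sampling without replacement.** Pick two distinct positions at random. With probability $1-O(N/n)$, both belong to Stage 3. Up to total variation $O(N^2/n)$, the points in these positions and the first $N$ points are i.i.d., and the two values of $r$ are independent and uniform on their grid. Each label occupies an interval of $r$, so using the grid changes its probability by at most $1/(n-N)$. Hence
$$\mathrm E\operatorname*{avg}_{v\ne w}G(v,w)A(d)(v,w)\ge\mathrm{OPT}-8/K-O(N^2/n).$$
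By (1), the theorem holds once $n$ exceeds a constant multiple of $N^2/\epsilon$. □

For fixed $s$, $L$ and $\epsilon$, the algorithm $A$ makes $O(n)$ evaluations of $\phi$ and $h$.

### 3.4. Imitating a given algorithm

By the triangle inequality, Theorem 1 gives, for every clustering $Y$,
$$\mathrm E\,\ell(Y,A(d))\le2\|Y-H\|+\epsilon.\tag{7}$$

Let $F$ be any clustering algorithm. Sample $s$ distinct points, multiply each of their distances by an independent factor $e^u$ with $u$ uniform in $[-\eta,\eta]$, and run $F$ on the result. Let the *instability* $\iota(d)$ be the probability that this run disagrees with $F(d)$ about the first two sampled points.

**Corollary 1.** *For every $F$, $s\ge2$, $\eta\in(0,1]$, $R\ge3$ and $\epsilon\in(0,1]$, there is a consistent and rich algorithm $A$ such that*
$$\mathrm E\,\ell(F(d),A(d))\le2\iota(d)+\epsilon$$
*for every $d$ with distances in $[1/R,R]$ on $n\ge\mathrm{poly}(s,\log R,1/\eta,1/\epsilon)$ points, given to $A$ in random order.*

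*Proof.* Let $\phi(d)=(1+\log_Rd)/2$, clipped to $[0,1]$. Let $h(x)$ be the probability that $F$ joins the first two points when run on the distances $R^{2x_e-1}e^{u_e}$. Changing one $x_e$ by $\gamma$ changes the law of this input by at most $\gamma\ln R/\eta$ in total variation. So we may take $L=\ln R/\eta$. Allowing for repeated points in the definition of $H$, we have $\|F(d)-H\|\le\iota(d)+s^2/n$. Apply (7) with accuracy $\epsilon/2$, and take $I=[1/R,R]$. □

## 4. The possibility of optimal meta-clustering

An *exchangeable meta-distribution* $\mu$ is the law of a distance function $D$ and a ground truth $Y$ on $\{1,2,\dots\}$ that is invariant under finite permutations. For example, one may draw a domain, a dimension and a labeled distribution, and then sample points from it. Dense block models and arbitrarily noisy distances are also included.

Let $\mu_n$ be the restriction of $\mu$ to $n$ points. Write $\ell_{\mu_n}(F)$ for the expected Rand loss of $F$. The Bayes risk is $\ell_n^*=\inf_F\ell_{\mu_n}(F)$, where $F$ ranges over all clustering algorithms.

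**Theorem 2.** *There is a deterministic meta-clustering algorithm $\mathcal M$ that satisfies Meta-Scale-Invariance, outputs only rich and consistent algorithms, and has the following property. For every exchangeable $\mu$,*
$$\mathrm E_{\mathcal T\sim\mu_n^t}\big[\ell_{\mu_n}(\mathcal M(\mathcal T))\big]-\ell_n^*\longrightarrow0\qquad\text{as }\min(n,t)\to\infty .$$

*Proof.* Enumerate all triples $(s_j,h_j,\epsilon_j)$ in which $h_j$ is a rational polynomial in $\binom{s_j}2$ variables, clipped to $[0,1]$, and $\epsilon_j\in\{1/2,1/3,\dots\}$. Let $u$ be the distance between the first two points of the first training problem. Let $A_{j,u}$ be the algorithm of Theorem 1 for the $j$-th triple and $\phi(d)=d/(d+u)$.

The meta-algorithm picks the least $j\le t$ that minimizes the total loss on training problems $2,\dots,t$. It outputs $A^I_{j,u}$, where $I$ is the smallest interval containing all training distances. This output is rich and consistent. A common rescaling of the training and test data changes no $x$-value and no penalty, which gives Meta-Scale-Invariance.

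Fix $u$ and $\epsilon>0$, and let $q(v,w)=\Pr[Y(v,w)=1\mid D]$. Every algorithm $F$ has binary output determined by $D$, so $\ell_{\mu_n}(F)=\mathrm E\|F-q\|$. The map $\phi$ is injective. By martingale convergence and the density of polynomials in $L^1$ of a finite Borel measure on a cube, some $j$ has
$$\epsilon_j\le\epsilon,\qquad\mathrm E|q(1,2)-h_j(1,\dots,s_j)|\le\epsilon .$$
By exchangeability, the same bound holds for any $s_j$ distinct points. Jensen's inequality then gives $\mathrm E\|q-H\|\le\epsilon+s_j^2/n$.

Exchangeable data are already in random order. So for all large $n$ and every $F$, Theorem 1 gives
$$\ell_{\mu_n}(A_{j,u})\le\ell_{\mu_n}(F)+3\epsilon+2s_j^2/n .$$
Thus $\min_{j\le t}\ell_{\mu_n}(A_{j,u})-\ell_n^*\to0$ for every $u$. The law of $u$ does not depend on $n$ or $t$, so the expectation also tends to zero, by bounded convergence.

Two errors remain. Selecting among $t$ candidates on $t-1$ independent problems costs $O(\sqrt{\log t/t})$ in expectation, by Hoeffding's inequality (as in Garg & Kalai, 2017, Lemma 1). Passing from $A_{j,u}$ to $A^I_{j,u}$ matters only if the test problem has the strictly smallest or strictly largest distance among $t+1$ i.i.d. problems. This has probability at most $2/(t+1)$. □

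By comparison, single linkage with any threshold has excess loss at least $1/4$ on the example of the introduction.

## 5. Keeping the original Scale-Invariance

For metric data, the scale need not come from a repository. Let $P$ be an atomless Borel probability measure on a separable metric space, and let $d_n$ be the distance function of $n$ i.i.d. points from $P$.

**Definition 2** (Convergence). *An algorithm $F$ converges on $P$ if (a) there is a countable Borel partition $\Gamma$ of the space whose restriction $\Gamma_n$ to the sample satisfies $e_n:=\mathrm E\,\ell(\Gamma_n,F(d_n))\to0$, and (b) for each $n$, $F$ is almost surely constant in a neighborhood of $d_n$.*

Condition (b) says that ties have probability zero. The method may choose the number of clusters from the data. As an example, write the k-means objective in terms of pairwise distances. Exact k-means then converges on every Euclidean distribution that has a density, a finite second moment, and a unique optimal set of $j$ centers for each $j\le k$ (Pollard, 1981).

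**Theorem 3.** *For every scale-invariant $F$ there is a deterministic algorithm $A$, satisfying Scale-Invariance and Consistency on all inputs, such that:*

*(i) $\mathrm E\,\ell(F(d_n),A(d_n))\to0$ for every $P$ on which $F$ converges;*

*(ii) every partition of the last $n-4\lceil\log_2n\rceil-4$ points is the restriction of some output of $A$.*

One algorithm $A$ serves all spaces and all $P$. To construct it, we need a scale-free replacement for Lemma 3.

**Lemma 5.** *Let $j\ge2$, let $Z_1,\dots,Z_j$ be nonempty subsets of different current clusters, and let fresh points be i.i.d. from $P$. Consider finitely many scale-invariant, almost surely continuous, $[0,1]$-valued functions of the distances inside a fresh $j$-tuple $T$ and between $T$ and the $Z_c$. Some sequence of consistent, scale-invariant steps ends almost surely and, with probability at least $1-2^{-j}$, estimates all their means within $1/j$.*

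*Proof.* Take two more fresh points $a,b$, and let $X$ be the vector of relevant distances divided by $d(a,b)$. Fix thresholds $y_e\in(0,\infty]$. Let $R_0$ be the maximum of $d(e)/y_e$ over pairs inside $T$. Let $R_c$ be the same maximum over pairs between $T$ and $Z_c$. For a nonempty $J\subseteq\{1,\dots,j\}$, test whether
$$\max\big(R_0,\min_{c\in J}R_c\big)\le d(a,b).$$

- On success, $T$ joins the cluster of $Z_c$ for the least $c\in J$ minimizing $R_c$, and $a,b$ become singletons.
- On failure, the points of $T$ become singletons, and $\{a,b\}$ becomes a cluster.

This step is scale-invariant. After a success, a transformation can only lower $R_0$ and $R_c$, and can only raise $d(a,b)$ and the other $R_{c'}$. After a failure, it can only raise every $R_c$ and lower $d(a,b)$. So the step is consistent.

Let $E_c$ be the event $R_c\le d(a,b)$. Repeating the step estimates $\Pr[E_0\cap\bigcup_{c\in J}E_c]$. By inclusion–exclusion,
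$$\Pr[X\le y]=\sum_{J\ne\emptyset}(-1)^{|J|+1}\Pr\Big[E_0\cap\bigcup_{c\in J}E_c\Big].$$
We can therefore estimate the probability that $X$ lies in any half-open box, to any accuracy and confidence.

For $i=1,2,\dots$, divide each coordinate into intervals of length $2^{-i}$ up to $i$, followed by $(i,\infty)$. Bound each function above and below by its supremum and infimum on each resulting box. Estimate the means of all these bounds within $1/(8j)$, with total failure probability at most $2^{-i-j}$. Stop when every estimated gap is at most $1/(2j)$, and report the lower estimates.

If no estimate fails, the reports are within $1/j$. The true gaps tend to zero by almost sure continuity, and by Borel–Cantelli only finitely many estimates fail. So the procedure stops almost surely. □

*Proof of Theorem 3.* A *comparison* takes four fresh points and tests whether $d(a,b)<\lambda d(a',b')$. On success it joins $a,b$ and makes $a',b'$ singletons. On failure it does the reverse. This step is consistent and scale-invariant. If $n\le4\lceil\log_2n\rceil+4$, the algorithm outputs singletons. Otherwise it begins with a comparison at $\lambda=1/n$.

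**If the comparison succeeds,** the algorithm makes $\lceil\log_2n\rceil$ more comparisons at $\lambda=1$. It reads their outcomes as a positive integer $k$, capped at the number of remaining points. It then clusters the remaining points by single linkage stopped at $k$ clusters, with ties broken lexicographically. This rule is consistent and scale-invariant (Kleinberg, 2003, Theorem 2.2), and it can output every partition into $k$ clusters. This proves (ii). For each $P$, the probability of this branch tends to zero.

**If the comparison fails,** the algorithm runs rounds $j=2,3,\dots$. Round $j$ creates $j$ new clusters $Z_1,\dots,Z_j$ of $j$ fresh points each. A *rule* $\theta$ selects a subset of each $Z_c$, not all empty. It gives a point $v$ the label $c$ of the nearest selected subset, with ties going to the least $c$. Its confidence is
$$\mathrm{conf}(v)=\min\{1,\delta_2/\delta_1-1\},$$
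where $\delta_1\le\delta_2$ are the two smallest of the distances from $v$ to the $j$ selected subsets. An empty subset is at distance $\infty$. For a fresh $j$-tuple $T$, let
$$f_\theta=\operatorname*{avg}_{v\ne w\in T}\ \mathrm{conf}(v)\,\mathrm{conf}(w)\,\mathbf 1\big[\theta\text{ and }F(d|_T)\text{ agree on }(v,w)\big].$$
Labels are locally constant where the confidence is positive. So $f_\theta$ is almost surely continuous, and it is also scale-invariant. The round applies Lemma 5 and picks a rule $\theta_j$ with the largest estimated mean.

The rounds stop just before any step that would pass position $\sqrt n$. Each remaining point then joins the cluster prescribed by the rule of the last completed round, or becomes a singleton if there is none. Joining the nearest selected subset is consistent and scale-invariant. Hence $A$ satisfies both axioms.

It remains to prove (i). Fix $\eta>0$. By inner regularity, we can choose closed subsets $U_1,\dots,U_k$ of distinct classes of $\Gamma$, with total mass above $1-\eta$. Remove the points that lie within $2r$ of another of these sets. For small enough $r>0$, the mass stays above $1-\eta$. By separability, what remains splits into countably many Borel pieces of diameter at most $r$, each inside one $U_c$. Keep finitely many pieces of positive mass, with total mass still above $1-\eta$.

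By Borel–Cantelli, in all sufficiently late rounds each $Z_c$ with $c\le k$ meets every kept piece of $U_c$. Consider the rule that selects exactly the points of $Z_c$ in those pieces. It gives every point in a kept piece of $U_c$ the label $c$, with confidence 1. Its mean $\bar f_\theta$ is therefore at least $1-2\eta-e_j$.

Since $\eta$ is arbitrary and only finitely many rounds have inaccurate estimates, $\bar f_{\theta_j}\to1$ almost surely. The probability that $\theta_j$ agrees with $\Gamma$ on a fresh pair is at least $\bar f_{\theta_j}-e_j$, so it also tends to 1. Every round ends almost surely, so the index of the last completed round tends to infinity with $n$. The points after position $\sqrt n$ are independent of its rule. Thus $\mathrm E\,\ell(\Gamma_n,A(d_n))\to0$, and (i) follows. □

## 6. The limits of consistent clustering

We now show that the error in Theorem 1 cannot decay faster than polynomially, and that order dependence cannot be removed from Theorems 1 and 2. Call an algorithm *symmetric* if it commutes with permutations of the points on all inputs whose distances are distinct. A symmetric algorithm may still use the order to break ties.

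**Theorem 4.** *(a) For some exchangeable $\mu$ and every $n\ge4$, we have $\ell_n^*=0$, while every consistent algorithm has loss at least $1/n$.*

*(b) For some exchangeable $\mu$ on metrics with distinct distances, we have $\ell_n^*=0$, while for all large $n$ every symmetric consistent algorithm has loss at least $10^{-5}$.*

*Proof.* (a) Use the example of the introduction. An algorithm that splits the first kind of problem has loss at least $2/n$ there. A consistent algorithm that does not split it returns one cluster on the second kind, with expected loss $1/2$.

(b) Give each point an independent uniform sign $\xi_v$ and an independent uniform position $y_v\in[0,1)$. Cluster by sign, and put
$$d(v,w)=2+\xi_v\xi_w\,\frac{1+\{y_v+y_w\}}4,$$
where braces denote the fractional part. The distances are almost surely distinct. They lie in $[3/2,5/2]$, so they form a metric. Two signs agree exactly when $d>2$, so $\ell_n^*=0$.

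**A forbidden exchange.** Let $A$ be symmetric and consistent. Let $U^+\ni v$ and $U^-\ni w$ be distinct clusters of $C=A(d)$, with $|U^+|\ge2$. We claim that no involution $\sigma$ preserving $U^+\setminus\{v\}$ and $U^-\setminus\{w\}$ satisfies
$$d(w,\sigma u)<d(v,u)\ \ \text{for }u\in U^+\setminus\{v\},\qquad d(v,\sigma u)<d(w,u)\ \ \text{for }u\in U^-\setminus\{w\}.\tag{8}$$

Suppose that one does. Extend it to exchange $v$ and $w$ and to fix all other clusters pointwise, and put $d'=d\circ\sigma$. By symmetry, $C'=A(d')$ is $C$ with $v$ and $w$ exchanged, so $C'\ne C$. By (8), $d'<d$ on pairs together only in $C$. By (8) applied to $\sigma u$, we have $d'>d$ on pairs together only in $C'$.

Define $d''$ to be $\min(d,d')$ on pairs together in both clusterings, $\max(d,d')$ on pairs apart in both, and $d$ elsewhere. Then $d''$ is a $C$-transformation of $d$ and a $C'$-transformation of $d'$. This contradicts consistency and proves the claim.

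**Finding the exchange.** Divide the circle $[0,1)$ into $m=\lfloor n/12\rfloor$ equal arcs, numbered from 0. An arc lacks one of the two signs with probability at most $2e^{-6}<1/200$. So with probability at least $1/2-o(1)$, at most $m/100$ arcs lack a sign and each sign has at least $n/3$ points. We show that on this event the loss exceeds $10^{-4}$.

Suppose that it does not. By averaging, each sign has a point that belongs to at most $3\cdot10^{-4}n$ wrongly classified pairs. The clusters $U^+$ and $U^-$ of these two points are distinct. Call a point *misplaced* if it is outside the cluster for its sign. For large $n$, at most $6\cdot10^{-4}n\le m/100$ points are misplaced. Give each arc a weight equal to its number of misplaced points, plus one if it lacks a sign. The total weight is at most $m/50$.

For an arc $i$, list all arcs as $j_k=-i-k\bmod m$, for $k=1,\dots,m$. Call $i$ *bad* if some initial run $j_1,\dots,j_k$ has weight above $k/10$. A minimal subfamily of these runs with the same union covers each arc at most twice. So the union has at most $20\cdot m/50$ arcs, and at most $0.4m$ arcs are bad. Choose an arc $i$ that has weight zero and is not bad, and choose $v\in U^+$ and $w\in U^-$ in it. For $y$ in arc $i$ and $y'$ in arc $j_k$ with $k\ge2$,
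$$1-k/m\le\{y+y'\}<1-(k-2)/m.\tag{9}$$

Process the misplaced points of $U^+\cup U^-$ in increasing order of $k$. If one lies in $j_k$, then $k\ge10$, and at most $k/10$ of them lie in the first $k$ arcs. Among $j_2,\dots,j_{k-2}$, at least $k-4-k/10\ge k/10$ arcs have weight zero and differ from $i$. So we can give each such point $u$ its own arc of this kind. Pair $u$ with a correctly placed point $u'$ of the same cluster in that arc.

Let $\sigma$ exchange these pairs and fix everything else. Fixed points satisfy (8), since their left side is below 2 and their right side is above 2. For a pair in $U^+$, the point $u$ has sign $-$ and the point $u'$ has sign $+$. By (9), $d(w,u')<d(v,u)$ and $d(w,u)<d(v,u')$, as (8) requires. Pairs in $U^-$ are handled in the same way. This contradicts the claim. □

The ground truth in (b) groups distant points together, which is the behavior that consistency was meant to exclude. It is given by a similarity function of order 2, so Theorem 1 recovers it with polynomially small error. Consistency excludes it only when symmetry is also required.

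## 7. Conclusion

Measured by Rand loss on large datasets, the axioms of meta-clustering are compatible with the best possible accuracy. For metric data, Kleinberg's own Consistency and Scale-Invariance are compatible with every convergent scale-invariant method. An argument that rejects such a method for being inconsistent is therefore sensitive to a vanishing fraction of its output, unless it also demands deterministic symmetry.

Our constructions are not meant to be practical. The exponent $c_0$ is large, and Theorems 2 and 3 give no rate. We leave open the best exponent in Theorem 1, and whether that theorem has a scale-invariant counterpart for arbitrary distance functions.
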